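# The Price of Robustness in Internal Model-Based Online Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online algorithm that embeds a model of order $m$ can track the minimizer of a time-varying quadratic cost exactly, using only $m$ states. We determine what it takes to keep the error small when the cost is perturbed by a term with bounded gradient. We consider models with simple modes on the unit circle. We call *gain* the worst-case ratio between the asymptotic tracking error and the largest displacement of the minimizer that the perturbation can cause. For linear time-invariant algorithms that evaluate the gradient at their estimate, we compute the best gain of each order in the limit of large condition number $\kappa$. Our main result is that, for these algorithms and any fixed gain above $2$, $(2\kappa)^{O(m)}$ states always suffice, and $(2\kappa)^{\Omega(m)}$ states are necessary with high probability over random frequencies. Finally, for arbitrary deterministic algorithms in fixed dimension and random frequencies, we find the exact exponential growth rate in $m$ of the shortest transient. This rate does not depend on $\kappa$.

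## I. Introduction

Many tasks in control, signal processing and learning require following a solution of

$$x_k^*\in\arg\min_{x\in\mathbb R^n} f_k(x),\qquad k=0,1,\dots \tag{1}$$

with one gradient evaluation per step. Methods that ignore how the cost evolves are only guaranteed to reach a neighborhood of the optimal trajectory [2]. Bastianello, Carli and Zampieri [1] removed this error for quadratic costs whose linear term has a known model, by placing the model inside a linear controller. They also treat general costs as perturbed quadratics, and bound the resulting error by a multiple of the size of the perturbation. We ask *how small this multiple can be made, and how many states and how much time this requires.*

Later work has mostly addressed other limits of the approach. An internal model is necessary for exact tracking [3], and the order of the model limits the convergence rate of linear algorithms [4], [5]. Convex synthesis procedures are given in [6], [7], and [7] derives order bounds from the structure of the algorithm. Designs for Gaussian disturbances are proposed in [8].

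In control theory, the gap between peak and mean-square gains is classical [9], and exactly optimal $\ell^1$ controllers can have arbitrarily large order [10]. Filters that reproduce a signal model with small spectral norms are studied in [11]. Exponential lower bounds on the rank of bounded operators that fix a given subspace appear in Banach space theory [12], [13]. These bounds involve no uncertain Hessian. To our knowledge, it was not known that the condition number can force the order of an online algorithm to grow.

Two examples illustrate the question.

**Example 1 (Periodic costs).** For a periodic cost, [1] suggests a model made of the first few harmonics. Additional harmonics describe the cost better, but may amplify whatever remains unmodeled.

**Example 2 (Unrelated oscillations).** A sensor network observes several sources with known, unrelated frequencies and bounded measurement errors. One would like an error bound that does not deteriorate with the number of sources.

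Our contributions concern models with $m$ simple modes on the unit circle and the gain defined in Section II.

1. For the linear scheme of [1] with any fixed order, we find the best gain as $\kappa\to\infty$. It is $\Theta(\log m)$ for the harmonics of an irrational frequency and $\Theta(\sqrt m)$ for independent frequencies.
2. For the same scheme and random frequencies, we show that any fixed gain above $2$ costs $(2\kappa)^{\Theta(m)}$ states with high probability. Exact tracking of the unperturbed cost needs only $m$.
3. For arbitrary deterministic algorithms, fixed dimension and random frequencies, we show that the transient must be exponential in $m$, and we find the exponent.

*Outline.* Section II introduces the scheme and its gain. Section III treats linear controllers, Section IV treats general algorithms, and Section V concludes. The main lower bound is proved in the appendix.

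*Notation.* $\mathbb T$ is the unit circle, $\mathrm i$ is the imaginary unit, and $1_E$ is the indicator of $E$. We write $\|\cdot\|$ for the Euclidean and spectral norms. For $H(z)=\sum_k h_kz^{-k}$ we set $\|H\|_1=\sum_k|h_k|$.

## II. Control-Based Optimization of Perturbed Costs

We study the costs

$$f_k(x)=\tfrac12x^\top Ax+b_k^\top x+\varphi_k(x) \tag{2}$$

under the following assumptions.

**Assumption 1 (Hessian).** $A$ is symmetric and, after rescaling the cost, $I\preceq A\preceq\kappa I$. Only $\kappa$ is known.

**Assumption 2 (Model of $b_k$).** $b_k=\sum_{\zeta\in\Sigma}v_\zeta\zeta^k$ is real. The set $\Sigma\subset\mathbb T$ is known, has $m\ge1$ elements, and is closed under conjugation.

**Assumption 3 (Perturbation).** $\varphi_k$ is continuously differentiable, and $\|\nabla\varphi_k(x)\|\le\delta$ for all $k$ and $x$.

By the *random model* we mean $\Sigma=\{e^{\pm2\pi\mathrm i\theta_j}:1\le j\le r\}$, where $m=2r$ and the $\theta_j$ are independent and uniform on $[0,1)$.

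### A. Control scheme

As in [1], the estimate $x_k$ is obtained by passing the gradient $e_k=\nabla f_k(x_k)$ through a real, scalar, strictly proper rational controller $C(z)$, initially at rest. The *order* of $C$ is its McMillan degree, that is, the number of state vectors in a minimal implementation. Let $\psi=-1/C$ and

$$H_\lambda(z)=\frac{-\lambda C(z)}{1-\lambda C(z)}=\frac{\lambda}{\lambda+\psi(z)}=\sum_{k\ge1}h_k(\lambda)z^{-k}. \tag{3}$$

We call $C$ *admissible* if it satisfies:

- (c1) *internal model:* $\psi=0$ on $\Sigma$;
- (c2) *stability:* $H_\lambda$ is stable for all $\lambda\in[1,\kappa]$.

### B. Gain of a controller

The perturbation can move the minimizer by up to $\|A^{-1}\|\delta$. We define the *gain* $\Gamma(C)$ as the least constant such that

$$\limsup_{k\to\infty}\|x_k-x_k^*\|\le\Gamma(C)\,\|A^{-1}\|\,\delta \tag{4}$$

for every $n$ and every cost satisfying Assumptions 1–3.

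**Lemma 1.** *Every admissible controller satisfies*

$$\sup_{\lambda\in[1,\kappa]}\|H_\lambda\|_1\ \le\ \Gamma(C)-1\ \le\ \sup_{\mu\in[1,\kappa]}\ \mu\sum_{k\ge1}\max_{\lambda\in[\mu,\kappa]}\frac{|h_k(\lambda)|}{\lambda}. \tag{5}$$

*Proof.* Let $d_k=\nabla\varphi_k(x_k)$ and $d_k^*=\nabla\varphi_k(x_k^*)$. Then

$$x_k=-A^{-1}\sum_{j=1}^kh_j(A)(b_{k-j}+d_{k-j}),\qquad x_k^*=-A^{-1}(b_k+d_k^*).$$

Since $H_\lambda=1$ on $\Sigma$,

$$x_k-x_k^*=A^{-1}\Big(d_k^*-\sum_{j=1}^kh_j(A)d_{k-j}\Big)+o(1).$$

This gives the upper bound, with $\mu$ the smallest eigenvalue of $A$.

For the lower bound take $n=1$, $A=\lambda$, $b_k=0$ and $\varphi_k(x)=d_kx$. Let $(d_k)$ be the concatenation of the blocks $\delta(-\operatorname{sgn}h_t,\dots,-\operatorname{sgn}h_1,1)$ for $t=1,2,\dots$. The errors at the ends of the blocks tend to $(1+\|H_\lambda\|_1)\delta/\lambda$. ∎

In particular $\Gamma(C)\ge2$, because $H_\lambda=1$ on $\Sigma$.

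**Remark 1 (Scope).** Our lower bounds for controllers use only scalar quadratic costs with linear perturbations. For these costs, (4) reads $\limsup|e_k|\le\Gamma\delta$, so it bounds the signal that [1] regulates. The dependence on $\kappa$ proved below uses this normalization, together with the fact that the gradient is evaluated at the reported estimate. We do not claim it if $\|A^{-1}\|$ is replaced in (4) by its upper bound $1$, or for schemes with a separate output filter.

## III. Analysis of Linear Controllers

Our lower bounds rest on one observation: when $\lambda$ ranges over a long interval, some $H_\lambda$ is close to the indicator of a set of frequencies.

Let $G$ be a countable abelian group. For $g:G\to\mathbb C$, let $\|g\|_*$ be the total variation of the measure on the dual group whose Fourier transform is $g$. For a finite set $E\subset\mathbb T$, define the *Lebesgue constant*

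$$\Lambda(E)=\lim_{T\to\infty}\frac1T\sum_{k=1}^T\Big|\sum_{\zeta\in E}\zeta^k\Big|.$$

We use three standard facts; see [14] for background.

- (r1) If $H$ is stable, $\xi\in\mathbb T$, and $\chi:G\to\mathbb T$ is a homomorphism, then $\|H(\xi\chi(\cdot))\|_*\le\|H\|_1$. Indeed, each $\chi^{-k}$ is a character.
- (r2) A bound $\|g\|_*\le K$ passes to pointwise limits, by weak-$*$ compactness.
- (r3) If $G\subset\mathbb T$ and $E\subset G$ is finite, then $\|1_E\|_*=\Lambda(E)$. Indeed, the characters $\zeta\mapsto\zeta^k$ are equidistributed in the dual of $G$.

**Lemma 2 (Indicator limits).** *Let $\rho_t\to\infty$. Let $\psi_t:G\to\mathbb C\cup\{\infty\}$ satisfy $\|\lambda/(\lambda+\psi_t)\|_*\le K$ for all $\lambda\in[1,\rho_t]$. Then there are a subsequence, $y\in(0,1)$ and $E\subseteq G$ such that $|\psi_t|/\rho_t^y$ tends pointwise to $0$ on $E$ and to $\infty$ off $E$. Moreover, $\|1_E\|_*\le K$.*

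*Proof.* By a diagonal argument, we may assume that $y_a=\lim_t\log|\psi_t(a)|/\log\rho_t\in[-\infty,\infty]$ exists for all $a\in G$. Choose $y\in(0,1)$ different from the countably many $y_a$, and let $E=\{a:y_a<y\}$. The first claim follows. Hence $\rho_t^y/(\rho_t^y+\psi_t)\to1_E$ pointwise, and (r2) gives the second. ∎

### A. Controllers of fixed order

For $N\ge m$, let $\Gamma^*(N,\kappa)$ be the infimum of the gain over admissible controllers of order at most $N$. Let $G\subset\mathbb T$ be the group generated by $\Sigma$, and set

$$\Lambda_N=\inf\{\Lambda(E):\ \Sigma\subseteq E=\overline E\subseteq G,\ |E|\le N\},$$

where the bar denotes conjugation. In particular, $\Lambda_m=\Lambda(\Sigma)$.

**Proposition 1 (Best gain of a given order).** *For every model and every $N\ge m$, we have $\Gamma^*(N,\kappa)\le1+\Lambda_N$ for all $\kappa$, and*

$$\lim_{\kappa\to\infty}\Gamma^*(N,\kappa)=1+\Lambda_N.$$

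*Proof.* For the upper bound, fix $\kappa$ and a set $E$ as in the definition of $\Lambda_N$. Following the low-gain idea of [15], let

$$C(z)=-\varepsilon\sum_{\zeta\in E}\frac{\zeta}{z-\zeta}. \tag{6}$$

Put $s=\varepsilon\lambda$. By the implicit function theorem, for small $\varepsilon$ the poles of $H_\lambda$ are $\zeta(1-s+O(s^2))$, $\zeta\in E$, with residues $s\zeta(1+O(s))$. Thus $C$ is admissible, and

$$\frac{h_k(\lambda)}{\lambda}=\varepsilon e^{-sk}\sum_{\zeta\in E}\zeta^k+O\big(\varepsilon(s+ks^2)e^{-sk/2}\big). \tag{7}$$

The remainder contributes $O(\varepsilon)$ to the right side of (5). The main term has its largest modulus at $\lambda=\mu$, so it contributes the Abel mean

$$\varepsilon\mu\sum_ke^{-\varepsilon\mu k}\Big|\sum_{\zeta\in E}\zeta^k\Big|.$$

This tends to $\Lambda(E)$ as $\varepsilon\to0$, uniformly in $\mu\in[1,\kappa]$.

For the lower bound, take $\kappa_t\to\infty$ and admissible controllers of order at most $N$ and gain at most $1+K$. By Lemma 1 and (r1), Lemma 2 applies on $G$ with $\rho_t=\kappa_t$. It gives a set $E=\overline E\supseteq\Sigma$ with $\|1_E\|_*\le K$. By (r3), it remains to show that $|E|\le N$.

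Write the $t$-th closed loop at $\lambda=\kappa_t^y$ as $P_t/Q_t$, where $Q_t$ is monic and stable of degree $N$. On $\mathbb T$ we have $|Q_t|\le2^N$ and $|P_t|\le K2^N$. So we may assume that $P_t\to P$ and $Q_t\to Q$.

For $|z|\ge2K$ we have $|H_{\kappa_t}(z)|\le K/|z|\le1/2$, and hence $|\psi_t(z)|\ge\kappa_t$. Therefore $P_t/Q_t\to0$ in this region, which gives $P=0$. On $E$, however, $P_t/Q_t\to1$. So the monic polynomial $Q$ vanishes on $E$, and $|E|\le N$. ∎

To estimate $\Lambda_N$ we use a variant of Paley's inequality [16].

**Lemma 3.** *If $E\subset\mathbb Z^r$ is finite and has affine dimension $\nu\ge0$, then $\|1_E\|_*^2\ge1+\nu/4$.*

*Proof.* Let $g(z)=\sum_{a\ge0}g_az^a$ be a polynomial with $\|g\|_{L^1(\mathbb T)}=1$. Factor it as $g=uv$, with $u$ and $v$ of norm one in $H^2$. For $a\ge1$, the Cauchy–Schwarz inequality and $g_0=u_0v_0$ give

$$|g_a|\le|u_0v_a|+\Big|\sum_{i=1}^au_iv_{a-i}\Big|\le\sqrt{1-|v_0|^2}+\sqrt{1-|u_0|^2}\le2\sqrt{1-|g_0|^2}.$$

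By homogeneity, every polynomial satisfies $\|g\|_{L^1}^2\ge|g_0|^2+|g_a|^2/4$.

We now induct on $\nu$; the case $\nu=0$ is clear. Choose an affine function with integer coefficients that is nonnegative on the convex hull of $E$ and vanishes there exactly on a facet. Let $E_a$ be its level sets in $E$, and let $g_a(w)=\sum_{\alpha\in E_a}w^\alpha$ for $w\in\mathbb T^r$. Fix $a\ge1$ with $E_a\ne\emptyset$. By translation invariance and Minkowski's inequality,

$$\|1_E\|_*^2=\Big(\iint\Big|\sum_jg_j(w)z^j\Big|\,dz\,dw\Big)^2\ge\|1_{E_0}\|_*^2+\tfrac14\|1_{E_a}\|_*^2.$$

Here $E_0$ has dimension $\nu-1$, and $\|1_{E_a}\|_*\ge1$. ∎

**Corollary 1.** *The following hold for every $N\ge m$.*

*(i) Let $\Sigma=\{\omega^a:|a|\le L\}$, where $\omega$ is not a root of unity. Then, for an absolute constant $c>0$,*

$$c\log m\le\Lambda_N\le\Lambda_m=\tfrac4{\pi^2}\log m+O(1).$$

*(ii) Let $\Sigma=\{e^{\pm2\pi\mathrm i\theta_j}\}$, where $1,\theta_1,\dots,\theta_r$ are rationally independent. Then*

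$$\sqrt{1+m/8}\le\Lambda_N\le\sqrt m.$$

*Proof.* In (i), $G\cong\mathbb Z$ and $\Lambda_m$ is the $L^1$ norm of the Dirichlet kernel. The lower bound is the theorem of [17], [18] that a sum of $j$ distinct characters of $\mathbb T$ has $L^1$ norm at least $c\log j$. In (ii), $G\cong\mathbb Z^r$, and the bounds follow from Lemma 3 and the Cauchy–Schwarz inequality. ∎

Thus, for these instances of Examples 1 and 2 and in the limit $\kappa\to\infty$, no fixed number of extra states improves on order $m$ by more than an absolute factor.

**Remark 2 (Comparison with [1]).** For the costs (2), Proposition 3 in the arXiv version of [1] states the error bound $\|(I-CA)^{-1}\|_\infty\delta$. Its proof uses the $H_\infty$ norm as a peak-to-peak gain, whereas that gain is the $\ell^1$ norm [9]. The discrepancy can be arbitrarily large.

To see this, take (6) with $E=\Sigma$ and $A=1$. Since $\operatorname{Re}\frac{\zeta}{z-\zeta}=-\frac12$ on $\mathbb T\setminus\{\zeta\}$, the stated bound is at most $\delta/(1-\varepsilon m/2)$, which tends to $\delta$. By (7), the worst-case error tends to $(1+\Lambda(\Sigma))\delta$.

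### B. Controllers of fixed gain

We now prescribe the gain and let the order grow. The following is our main result.

**Proposition 2 (Order required by a given gain).** *For every $K>1$ there are constants $c_1,c_2,m_0>0$, depending only on $K$, such that the following hold.*

*(i) For every model and every $\kappa\ge1$, some admissible controller of order at most $(2\kappa)^{c_1m}$ has gain at most $1+K$.*

*(ii) For the random model with $m\ge m_0$, the following holds with probability at least $1-e^{-c_2m}$. For all $\kappa\ge1$, every admissible controller with gain at most $1+K$ has order at least $(2\kappa)^{c_2m}$. Moreover, for some $\lambda\in[1,\kappa]$ it satisfies*

$$\sum_{k>(2\kappa)^{c_2m}}|h_k(\lambda)|\ge\frac1{8K}. \tag{8}$$

By (8), such a controller is also slow to recover. A perturbation that stopped $(2\kappa)^{c_2m}$ steps earlier can still cause an error of order $\|A^{-1}\|\delta$. Part (ii) is proved in the appendix.

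*Proof of (i).* Let $\eta=(1-1/K)/\kappa$ and $\sigma=\eta/3$. We first construct a real filter $U(z)=\sum_{k=1}^Tu_kz^{-k}$ with $U=1$ on $\Sigma$ and $\|U\|_1\le1+\eta$.

Let $w_k\in\mathbb R^m$ be the coefficient vector of $z^k$ modulo $\prod_{\zeta\in\Sigma}(z-\zeta)$. For $t\ge m$, let $D_t$ be the convex hull of $\pm w_0,\dots,\pm w_{t-1}$. If $w_t\in(1+\eta)D_t$, then a filter $U$ of length $t$ exists.

Otherwise, some linear functional is at most $1$ in modulus on $D_t$ and exceeds $1+\eta$ at $w_t$. This functional exceeds $1$ on the set $(1-\sigma)w_t+\sigma D_t\subseteq D_{t+1}$. That set is therefore disjoint from $D_t$, and

$$\operatorname{vol}D_{t+1}\ge(1+\sigma^m)\operatorname{vol}D_t.$$

On the other hand, the divided differences of order $j$ of $z^k$ at points of $\mathbb T$ have modulus at most $\binom kj$. Newton's interpolation formula gives $\|w_k\|_1\le\sum_{j<m}\binom kj2^j$, and so $D_t\subseteq(2t)^mD_m$.

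If no length $t\in[m,T)$ works, we obtain $(1+\sigma^m)^{T-m}\le(2T)^{m^2}$. For $T\ge2m$ this implies $T\sigma^m/4\le m^2\sqrt{2T}$. Hence $U$ exists with length

$$T\le32m^4\sigma^{-2m}\le(2\kappa)^{c_1m}.$$

Now let the algorithm take a gradient step and then predict:

$$x_k=\sum_{j=1}^Tu_j\big(x_{k-j}-e_{k-j}/\kappa\big).$$

It has order at most $T$ and $\psi=\kappa(1/U-1)$, so that

$$\frac{H_\lambda}{\lambda}=\frac1\kappa\sum_{j\ge1}\Big(1-\frac\lambda\kappa\Big)^{j-1}U^j.$$

The series converges in $\|\cdot\|_1$, so the controller is admissible. With $a=\mu/\kappa$, the expression maximized on the right of (5) is at most

$$\frac{a(1+\eta)}{1-(1-a)(1+\eta)}\le\frac1{1-\kappa\eta}=K.\qquad∎$$

## IV. Analysis of General Algorithms

We now allow $x_k$ to be any deterministic function of the past gradients. Fix $n$, $\kappa$, $K>1$, $\delta>0$ and $\beta>K\delta$, all known to the algorithm. Let $T^*$ be the least $T$ for which some algorithm guarantees

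$$\|x_k-x_k^*\|\le(1+K)\|A^{-1}\|\delta\qquad\text{for all }k\ge T$$

on every cost satisfying Assumptions 1–3 with $\sup_k\|b_k\|\le\beta$. Define the Cramér function

$$\mathcal I(t)=\sup_{u\in\mathbb R}\Big(ut-\log\int_0^1e^{u\cos2\pi y}\,dy\Big).$$

It is continuous and increasing on $[0,1)$, and $\mathcal I(t)\sim t^2$ as $t\to0$.

**Proposition 3 (Shortest transient).** *For the random model, with the above parameters fixed, $\frac1r\log T^*\to\mathcal I(1/K)$ in probability as $r\to\infty$.*

*Proof.* For the lower bound we use random power sums, as Erdős and Rényi did for Turán's problem [19]. Let

$$p_0(k)=\frac1r\sum_{j=1}^r\cos2\pi k\theta_j. \tag{9}$$

Take $t\in[\delta/\beta,1/K)$, $0<\eta<\mathcal I(t)$ and $T=\lfloor e^{\eta r}\rfloor$. By Chernoff's bound, with probability tending to one, $|p_0(k)|\le t$ for $1\le k\le T$.

Fix a unit vector $v$. Consider the two costs with $A=I$ and

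$$b_k=\pm\frac\delta t\,p_0(k-T)\,v,\qquad\nabla\varphi_k=-b_k\ \ (k<T),\qquad\nabla\varphi_k=\pm\delta v\ \ (k\ge T).$$

They have the same gradients before time $T$, but their minimizers at time $T$ are $\mp(1+1/t)\delta v$. Since $1/t>K$, we get $T^*>T$. Letting $t\uparrow1/K$ and $\eta\uparrow\mathcal I(t)$ gives the lower bound.

For the upper bound, let $\eta>\eta'>\mathcal I(1/K)$ and $T=\lfloor e^{\eta r}\rfloor$. We build a predictor by a truncated second moment argument. Choose a positive, even trigonometric polynomial $w$, of some degree $Q$, such that

$$\int_0^1w=1,\qquad t:=\int_0^1w(y)\cos2\pi y\,dy>\frac1K,\qquad\int_0^1w\log w<\eta'.$$

A Fejér mean of a density proportional to $e^{u\cos2\pi y}$, for suitable $u$, has these properties. Let $\mathcal P$ be the set of primes in $(Q+1,T]$, so that $|\mathcal P|=e^{\eta r-o(r)}$. For $k\in\mathcal P$ put

$$W_k=\prod_{j=1}^rw(k\theta_j),\qquad a_k=\frac{W_k\,1_{\{W_k\le e^{\eta'r}\}}}{|\mathcal P|}.$$

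Fix $j$ and $g\in\{1,\ 1+\cos2\pi y,\ 1+\sin2\pi y\}$. Let $Z=\sum_ka_kg(k\theta_j)$ and $\bar g=\int wg$.

For distinct $k,l\in\mathcal P$, the equation $ak+bl=0$ has no nonzero integer solution with $|a|,|b|\le Q+1$. So the nonnegative variables $W_kg(k\theta_j)$ are pairwise uncorrelated, with mean $\bar g$. It follows that

$$\mathbb EZ^2\le\bar g^2+4e^{\eta'r}/|\mathcal P|.$$

Hoeffding's inequality for $\sum_j\log w(y_j)$ under the density $\prod_jw(y_j)$ gives $\mathbb EZ\ge\bar g-2e^{-cr}$ for some $c>0$. Hence $\mathbb E(Z-\bar g)^2$ is exponentially small in $r$.

Now apply Chebyshev's inequality and a union bound over $j$ and $g$. With probability tending to one, the filter $U_0=t^{-1}\sum_ka_kz^{-k}$ has $\|U_0\|_1=1/t+o(1)$, and the residual $\Delta=(1-U_0(\zeta))_{\zeta\in\Sigma}$ is exponentially small.

To remove the residual, let $V=(\zeta^{-k})$ with $\zeta\in\Sigma$ and $1\le k\le m^3$. The expected squared Frobenius norm of $m^{-3}VV^*-I$ is at most $1/m$. So $VV^*\succeq m^3I/2$ with probability tending to one. The least-norm solution of $Vu=\Delta$ is real by conjugate symmetry, and satisfies $\|u\|_1\le\sqrt2\|\Delta\|$. Adding it to $U_0$ gives a filter $U=\sum_{k=1}^Tu_kz^{-k}$ with $U=1$ on $\Sigma$ and $\|U\|_1<K$.

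The algorithm first queries the $n$ coordinate vectors, multiplied by a large number $S$. This yields a matrix $\hat A$ with $\|\hat A-A\|\le\sqrt n(\beta+\delta)/S$. It then plays $0$ for $T$ steps, and afterwards plays

$$x_k=-\hat A^{-1}\sum_{j=1}^Tu_j(e_{k-j}-\hat Ax_{k-j})=-\hat A^{-1}\Big(b_k+\sum_{j=1}^Tu_j\big(d_{k-j}+(A-\hat A)x_{k-j}\big)\Big).$$

For large $S$, induction gives $\|x_k\|\le4(\beta+K\delta)$ for all $k\ge n$. So for $k\ge n+T$ the error is at most $(1+\|U\|_1)\|A^{-1}\|\delta+O(1/S)$, uniformly over the costs. Since $\|U\|_1<K$ and $\|A^{-1}\|\ge1/\kappa$, a large enough $S$ gives $T^*\le n+T$. ∎

This algorithm makes very large initial queries. Its role is to show that the exponent is exact.

## V. Conclusions

For typical frequencies and any fixed gain above $2$, the linear scheme of [1] needs $(2\kappa)^{\Theta(m)}$ states. General algorithms can avoid the growth with $\kappa$, but they cannot avoid a transient that is exponential in $m$. The constant $c_2$ in Proposition 2 comes from a compactness argument, and we have not estimated it. Its dependence on the gain remains open, as does the case of repeated modes.

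## Appendix: Proof of Proposition 2(ii)

We show that each constant factor in $\kappa$ forces the controller to respond to new frequencies, and then convert these frequencies into a bound on its order. We use the quantitative form of Cohen's idempotent theorem, due to Green and Sanders [20, Theorem 1.2].

- (r4) For every $K$ there is an integer $M$ with the following property. If a subset $E$ of a discrete abelian group has $\|1_E\|_*\le K$, then $1_E=\sum_i\pm1_{S_i}$, with at most $M$ terms and each $S_i$ a coset of a subgroup.

A related link between bounded convolution powers and cosets appears in [21].

**Lemma 4 (Forced progressions).** *Let $K>1$ and $\nu=\lceil4K^2\rceil$. For every sufficiently large $\ell$ and every $q_0$, there are an integer $q\ge q_0$, a number $\rho\ge2$ and a finite set $\mathcal A\subset\mathbb Z^\nu\setminus\{0\}$ with the following properties. Let $\psi:G\to\mathbb C\cup\{\infty\}$ satisfy $\|\lambda/(\lambda+\psi)\|_*\le K$ for all $\lambda\in[1,\rho]$.*

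*(a) If $G=\mathbb Z^\nu$ and $\psi$ vanishes at the coordinate vectors and their negatives, then $|\psi|\le\rho$ on an $\ell$-term arithmetic progression with step in $\mathcal A$.*

*(b) If $G=\mathbb Z$ and $|\psi|\le1$ on $\{0,\dots,\ell-1\}$, then $|\psi|\le\rho$ on an $\ell$-term arithmetic progression with step $q$.*

*Proof.* Both statements are preserved when $\rho$ increases, so we may prove them separately.

(a) Suppose there are counterexamples $\psi_t$, with $\rho=t\to\infty$ and $\mathcal A=\{-t,\dots,t\}^\nu\setminus\{0\}$. Lemma 2 gives a set $E$ with $\|1_E\|_*\le K$ that contains the coordinate vectors and their negatives. By Lemma 3, $E$ is infinite. On any finite subset of $E$ we eventually have $|\psi_t|\le t$. So it suffices to find an $\ell$-term progression in $E$ with nonzero step.

Decompose $1_E$ as in (r4). Choose a coset $S$ of least rank such that $E\cap S$ is infinite. After passing to a coset of a finite-index subgroup, we may assume that each $S\cap S_i$ is empty, equal to $S$, or of smaller rank.

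By minimality, the intersections of smaller rank contain only finitely many points of $E$. On the rest of $S$ the function $1_E$ is constant, so it equals $1$ there. Take a line in $S$ whose direction is parallel to none of these intersections. It meets each of them at most once, and so it contains the required progression.

(b) By the same use of Lemma 2, it suffices to find $q$ such that every $E\supseteq\{0,\dots,\ell-1\}$ with $\|1_E\|_*\le K$ contains an $\ell$-term progression with step $q$. In (r4), each $S_i$ is now a residue class. We regard a single point as a class of infinite modulus.

We first bound the density of $E$ from below. Let $Y_0=1$ and $Y_{s+1}=2M\cdot Y_s!$, and suppose that $\ell\ge Y_{M+1}$. For some $s\le M$, no modulus lies in $(Y_s,Y_{s+1}]$. Each class of modulus greater than $Y_s$ then contains at most one of the points $0,\dots,Y_{s+1}-1$.

Since $Y_{s+1}>M$, some $a\in E$ lies in none of these classes. Every point of $a+Y_s!\,\mathbb Z$ outside them also belongs to $E$. So the density of $E$ is at least

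$$\frac1{Y_s!}-\frac M{Y_{s+1}}\ge\gamma:=\frac1{2\cdot Y_M!}.$$

Now take an integer $Y>\max\{\ell M/\gamma,q_0\}$, and let $q=Y!$. Consider the integers $a$ for which $\{a,a+q,\dots,a+(\ell-1)q\}$ meets a class of modulus greater than $Y$. They have density at most $\ell M/Y<\gamma$, so some $a\in E$ is not among them. The remaining classes are $q$-periodic. Hence the whole progression starting at this $a$ lies in $E$. ∎

The next lemma combines the Johnson bound of coding theory with a trace estimate for the rank, in the spirit of [12].

**Lemma 5 (Rank bound).** *Let $H=\sum_{k\ge1}h_kz^{-k}$ be real, stable and rational of degree at most $N$, with $\|H\|_1\le K$. Let $p$ be a real positive definite sequence with $p(0)=1$. Suppose that, for some $\tau\in(0,1)$ and some integer $T\ge1$,*

$$\sum_k|h_k|\,|p(k)|\ge2K\tau,\qquad|p(k)|\le\tau^2/2\quad(1\le k\le T). \tag{10}$$

*Then $\sum_{k>T}|h_k|\ge K\tau$ and $N\ge\tau^3T/2$.*

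*Proof.* Let $\mathcal R=\{k\ge1:|p(k)|>\tau\}$. By (10), $\mathcal R\subset(T,\infty)$ and $\sum_{k\in\mathcal R}|h_k|\ge K\tau$. This proves the first claim.

Write $p(k-l)=\langle u_k,u_l\rangle$ with unit vectors $u_k$. Suppose that $s$ elements of $\mathcal R$ lie among $T$ consecutive integers. Summing over these elements,

$$s\tau\le\Big\langle u_0,\sum_k\operatorname{sgn}(p(k))\,u_k\Big\rangle\le\sqrt{s+s^2\tau^2/2}.$$

Hence $s\le2/\tau^2$.

Let $\sigma_k=\operatorname{sgn}(h_k)1_{\mathcal R}(k)$, and define the matrix

$$X_{ab}=\sum_{i\ge0}h_{a+i}\,\sigma_{b+i},\qquad1\le a,b\le T.$$

It factors through the Hankel matrix of $H$, so it has at most $N$ nonzero eigenvalues. Its absolute row sums are at most $2K/\tau^2$, which therefore bounds the moduli of its eigenvalues. Each diagonal entry equals $\sum_{k\in\mathcal R}|h_k|\ge K\tau$. Taking the trace gives $TK\tau\le2NK/\tau^2$. ∎

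*Proof of Proposition 2(ii).* Let $\tau=1/(8K^2)$, and choose $\varepsilon>0$ with $2(4\varepsilon)^{\tau^2/4}\le e^{-3}$. Apply Lemma 4 with $\ell\ge1/(\varepsilon\tau)$ and $q_0=1/\varepsilon$, and set $J_0=1+\lceil\log|\mathcal A|\rceil$. All these constants depend only on $K$.

Consider any admissible controller with gain at most $1+K$. By Lemma 1, $\|H_\lambda\|_1\le K$ for all $\lambda\in[1,\kappa]$. We write $h_k=h_k(\kappa)$.

*Case $\kappa<\rho^{J_0}$.* The sequence $p_0$ in (9) is positive definite, and $\sum_kh_kp_0(k)=1$ by (c1). For each $k\ge1$, Hoeffding's inequality gives

$$\Pr\big(|p_0(k)|>\tau^2/2\big)\le2e^{-r\tau^4/8}.$$

So (10) holds with $T=\lfloor e^{r\tau^4/16}\rfloor$, outside an event of probability at most $2e^{-r\tau^4/16}$.

*Case $\kappa\ge\rho^{J_0}$.* Let $J=\lfloor\log_\rho\kappa\rfloor$. Form $R=\lfloor r/\nu\rfloor$ disjoint blocks $\theta^{(i)}\in[0,1)^\nu$ of frequencies.

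By (r1), Lemma 4(a) applies to the function $\alpha\mapsto\psi(e^{2\pi\mathrm i\langle\alpha,\theta^{(i)}\rangle})$. It gives a step $\alpha_i\in\mathcal A$. Put $\vartheta_i=\langle\alpha_i,\theta^{(i)}\rangle$. We claim that for each $0\le j<J$ there is $\xi_{ij}\in\mathbb T$ with

$$\big|\psi\big(\xi_{ij}e^{2\pi\mathrm iaq^j\vartheta_i}\big)\big|\le\rho^{j+1},\qquad0\le a<\ell. \tag{11}$$

For $j=0$ this is the conclusion of Lemma 4(a). To pass from $j$ to $j+1<J$, apply Lemma 4(b) to the function $a\mapsto\rho^{-j-1}\psi(\xi_{ij}e^{2\pi\mathrm iaq^j\vartheta_i})$. Its hypothesis holds by (r1), because it involves $H_\lambda$ only for $\rho^{j+1}\le\lambda\le\rho^{j+2}\le\kappa$.

At all the points in (11) we have $|\psi|\le\kappa$, and so $\operatorname{Re}H_\kappa\ge1/2$. Let

$$F(y)=\Big|\frac1\ell\sum_{a=0}^{\ell-1}e^{2\pi\mathrm iay}\Big|^2.$$

Averaging $H_\kappa$ over $a$ and using the Cauchy–Schwarz inequality, we obtain

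$$\frac12\le\sum_k|h_k|\,F(kq^j\vartheta_i)^{1/2}\le\Big(K\sum_k|h_k|\,F(kq^j\vartheta_i)\Big)^{1/2}.$$

Since $2K\tau=1/(4K)$, the first condition in (10) holds for

$$p(k)=\frac1{RJ}\sum_{i=1}^R\sum_{j=0}^{J-1}F(kq^j\vartheta_i).$$

This sequence is positive definite and has $p(0)=1$. It depends on the controller only through $(\alpha_i)\in\mathcal A^R$.

To verify the second condition, fix $J$, $(\alpha_i)$ and $k\ge1$. The numbers $k\vartheta_i$ are independent and uniform modulo one, so all their base-$q$ digits are independent and uniform.

If $y$ is at distance at least $\varepsilon$ from $\mathbb Z$, then $F(y)\le(2\ell\varepsilon)^{-2}\le\tau^2/4$. So $p(k)>\tau^2/2$ requires $kq^j\vartheta_i$ to be within $\varepsilon$ of $\mathbb Z$ for at least $\tau^2RJ/4$ pairs $(i,j)$. Each such event confines digit $j+1$ of $k\vartheta_i$ to a fixed set of at most $2\lceil\varepsilon q\rceil\le4\varepsilon q$ values. Therefore

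$$\Pr\big(p(k)>\tau^2/2\big)\le2^{RJ}(4\varepsilon)^{\tau^2RJ/4}\le e^{-3RJ}.$$

Take a union bound over $k\le T=\lfloor e^{RJ}\rfloor$, over the $|\mathcal A|^R\le e^{RJ}$ choices of $(\alpha_i)$, and over $J\ge J_0$. Then (10) holds outside an event of probability at most $\sum_{J\ge1}e^{-RJ}\le2e^{-R}$.

Neither exceptional event depends on $\kappa$ or on the controller. In both cases $\log T\ge c\,m\log(2\kappa)$ for large $m$, where $c>0$ depends only on $K$. Lemma 5 now gives the order bound and (8), for suitable $c_2$ and $m_0$. ∎
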